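# A Square-Root Law for Weak-to-Strong Decision Making without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decision-aware weak-to-strong (W2S) learning, a teacher fitted to $n$ labeled outcomes predicts outcome distributions at $N$ unlabeled contexts, and a student minimizes its decision cost under these predictions. Ji and Xu (2026) analyze this procedure for smooth, strongly convex costs, and state that convexity alone would give slightly worse rates. We determine what convexity alone gives. For smooth convex costs without constraints, a teacher with error $\epsilon$ yields excess decision risk $O(\sqrt\epsilon+N^{-1}\log N)$, and the square root is necessary however large $N$ is. With a maximum likelihood teacher, the worst-case rate is exactly $n^{-1/4}$, against $O(n^{-1})$ under strong convexity and $O(n^{-1/2})$ for the teacher itself. For nonsmooth costs or constrained decisions, the student can be inconsistent. The lower bounds hold with Gaussian features, well-specified models and correlation dimension one. The upper bound holds even though uniform convergence fails and direct decision-aware training on labels can be inconsistent.

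## 1. Introduction

In contextual stochastic optimization, a decision is made after a context is observed and before an outcome is realized. Outcomes are often expensive to record, while contexts are cheap. For this situation, Ji and Xu (2026) propose a weak-to-strong pipeline. A weak model is fitted to the labeled data. A strong model is then trained on unlabeled contexts to minimize the decision cost that the weak model predicts. Their analysis points to the *correlation dimension* of the two representations as the governing quantity: teacher errors outside the shared directions should act as noise and average out.

That analysis needs a smooth, $\mu$-strongly convex cost, and the bound grows like $\mu^{-3}$. Many operational costs are not strongly convex, including those in their experiments. After their Assumption 2, Ji and Xu state without proof that convexity suffices, with "slightly worse rates". They also state that a bounded convex feasible set can be allowed. This leads to the question we study:

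*How much of the teacher's error reaches the student's decisions when the cost is only convex?*

We find that the error can be amplified. A convex cost can let the student memorize the teacher's noise, provided that the student gives up the signal. Memorizing gains order $\epsilon$ on the sample. For an $L$-smooth cost, discarding a signal of size $\delta$ can cost only $\delta^2/L$ on the sample, although it costs $\delta$ on new contexts. The student accepts this trade up to $\delta\asymp\sqrt{L\epsilon}$, and we prove that nothing worse can happen.

### 1.1 Our contribution

1. **An upper bound for all smooth convex costs.** Theorem 1 bounds the excess risk by order $\sqrt{L\epsilon}+N^{-1}\log N$. The proof controls the gradient of the cost at the chosen decision, which is stable even when the decision is not.

2. **A matching lower bound.** Theorem 2 gives a lower bound of order $\min\{1,\sqrt{L\epsilon}\}$ for every large $N$, in the Gaussian design of Ji and Xu's experiments. It yields the exact rate $n^{-1/4}$ for smooth costs. It also yields inconsistency for a linear cost over a compact convex set, so their two relaxations cannot be made together (Corollary 1).

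3. **Benchmarks and a remedy.** The strong-only benchmark can be inconsistent for a smooth cost (Proposition 1). A small quadratic penalty on the decision restores the role of the correlation dimension (Theorem 3).

The lower bounds concern the decision-aware training objectives, not all estimators. The hard costs are constructed for the purpose, and we do not claim that the newsvendor cost behaves in this way.

### 1.2 Relevant literature

**Contextual optimization.** The pipeline comes from Qi, Grigas and Shen (2025), who obtain generalization bounds by adding a strongly convex regularizer to the decision problem. Hu, Kallus and Mao (2022) show that plug-in estimation can converge faster than decision-risk minimization in polyhedral problems. El Balghiti et al. (2023) give uniform generalization bounds for linear costs. Their bound for arbitrary compact convex sets would suggest that our examples cannot exist, but Remark 2 gives a counterexample to it. We know of no earlier rate for the unregularized W2S objective with a general convex cost.

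**Weak-to-strong generalization.** Burns et al. (2024) introduced the phenomenon, and Dong et al. (2025) introduced the correlation dimension. For squared loss and a convex student class containing the truth, the population student is a projection and cannot be worse than its teacher (Charikar, Pabbaraju and Shiragur 2024). Li and Cai (2026) describe what a general linear learner inherits. These results do not cover the nonlinear map from predictions to decisions.

**Techniques.** Several ingredients are classical. Regret is a Bregman divergence (Savage 1971), and smooth hypersurfaces can be kinks of convex functions (Zajíček 1979). Sontag (1992) hid an oscillation in a well-behaved function to obtain infinite VC dimension. Srebro, Sridharan and Tewari (2010) bound gradients by losses, and Mendelson (2015) obtains learning bounds from one-sided estimates.

**Organization.** Section 2 gives the setting. Sections 3 and 4 prove the upper and lower bounds, and Section 5 draws consequences. Supporting lemmas are proved in the appendices.

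**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Unmarked norms are Euclidean for vectors and spectral for matrices. We write $\mathbb E_x$ for the expectation over a new context and $\widehat{\mathbb E}$ for the sample average.

## 2. The Setting

### 2.1 Problem Setup

A context $x$ is observed, a decision $w\in\mathbb R^d$ is taken, and an outcome $\xi\in\{z_1,\dots,z_K\}$ is drawn from $P^*(x)$. The cost is $c(w,\xi)$. For a distribution $p$ on the outcomes, put $c_p(w)=\sum_kp_k\,c(w,z_k)$. Let $\tilde w(p)$ be a measurable choice of minimizer, and define
$$\operatorname{reg}_p(w)=c_p(w)-c_p(\tilde w(p)).$$

The student has features $\phi_{\rm s}(x)\in\mathbb R^{d_{\rm s}}$ and a parameter in $\mathcal H_B=\{\Theta\in\mathbb R^{d_{\rm s}\times K}:\|\Theta\|_F\le B\}$. Its model, policy and excess decision risk are
$$P_\Theta(x)=\operatorname{softmax}(\Theta^\top\phi_{\rm s}(x)),\qquad \pi_\Theta=\tilde w\circ P_\Theta,\qquad \mathcal E(\Theta)=\mathbb E_x\operatorname{reg}_{P^*(x)}(\pi_\Theta(x)).$$

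### 2.2 The W2S Framework

The teacher is a conditional model $q(x)$ built from $n$ labeled observations. We condition on it unless stated otherwise. Given fresh i.i.d. contexts $x_1,\dots,x_N$, the W2S objective is, up to an additive constant,
$$\widehat{\mathcal L}(\Theta)=\frac1N\sum_{j=1}^N\operatorname{reg}_{q(x_j)}(\pi_\Theta(x_j)).$$
Since $\tilde w$ may be discontinuous, the infimum need not be attained. We call $\widehat\Theta\in\mathcal H_B$ an *$\eta$-minimizer* if $\widehat{\mathcal L}(\widehat\Theta)\le\inf_{\mathcal H_B}\widehat{\mathcal L}+\eta$, and we assume it is chosen measurably. This includes exact minimizers whenever they exist.

The *strong-only* objective is the same average over the labeled sample, with $q$ replaced by the point mass at the observed outcome.

### 2.3 The Gaussian Design

Sections 4 and 5 use the feature design of Ji and Xu's synthetic experiment. The context $x=(u,u_{\rm s},u_{\rm w})$ is standard Gaussian, with blocks of dimensions $r\ge1$, $d_{\rm s}-r$ and $d_{\rm w}-r$. The features are $\phi_{\rm s}=(u,u_{\rm s})$ and $\phi_{\rm w}=(u,u_{\rm w})$, so the correlation dimension is $r$.

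We describe a distribution by its log-odds $\ell_k=\log(p_k/p_K)$ for $k<K$. The true log-odds are linear in $u$, so both models are well specified. The teacher's log-odds differ from them by
$$e(x)=\Delta_\parallel^\top u+\Delta_\perp^\top u_{\rm w}.$$
Put $\epsilon_\parallel=\|\Delta_\parallel\|_F$, $\epsilon_\perp=\|\Delta_\perp\|_F$ and $\epsilon^2=\epsilon_\parallel^2+\epsilon_\perp^2=\mathbb E_x\|e\|^2$.

## 3. Analysis of the W2S Framework

### 3.1 Blanket assumptions

**Assumption 1 (cost function).** Each $c(\cdot,z_k)$ is convex on $\mathbb R^d$. All decisions $\tilde w(p)$ lie in a ball $\mathcal W$ of diameter $D$ centered at the origin. Each $c(\cdot,z_k)$ is $G$-Lipschitz on $\mathcal W$.

**Assumption 2 (subgaussian features).** For all $v$, $\mathbb E_x\exp(v^\top\phi_{\rm s}(x))\le\exp(\varsigma^2\|v\|^2/2)$.

### 3.2 W2S decision-risk upper bound

Let
$$\alpha=\mathbb E_x\|q-P^*\|_1+\min_{\Theta\in\mathcal H_B}\mathbb E_x\|P_\Theta-P^*\|_1 .$$

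**Theorem 1.** *Suppose Assumptions 1 and 2 hold and each $c(\cdot,z_k)$ is $L$-smooth on $\mathbb R^d$. Then every $\eta$-minimizer satisfies*
$$\mathbb E\,\mathcal E(\widehat\Theta)\lesssim D\sqrt{L(GD\alpha+\eta)}+GD\alpha+GD\,\frac{Kd_{\rm s}\Lambda}{N},$$
*where $\Lambda=\varsigma^2B^2+\log\big(NKd_{\rm s}(2+LD/G)\big)$.*

The first term is the amplified teacher error. The second is the usual bound for a plug-in policy. The third is the unlabeled-sample error. In the Gaussian design with the truth in $\mathcal H_B$, Fact 1 in Appendix D gives $\alpha\le\epsilon$.

### 3.3 Proof of Theorem 1

We use two lemmas, proved in Appendix A.

**Lemma 1.** *Under Assumption 1, for $w\in\mathcal W$ and all distributions $p,p'$,*
$$|\operatorname{reg}_p(w)-\operatorname{reg}_{p'}(w)|\le GD\|p-p'\|_1. \tag{1}$$
*If the costs are also $L$-smooth, then for every distribution $q$,*
$$\frac1{2L}\|\nabla c_q(w)\|^2\le\operatorname{reg}_q(w)\le D\|\nabla c_q(w)\|, \tag{2}$$
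$$\|\nabla c_q(\tilde w(p'))-\nabla c_q(\tilde w(p))\|^2\le\frac{2LGD\,\|p-p'\|_1}{\min_kp_k}. \tag{3}$$

**Lemma 2.** *Let $\mathcal F$ be a finite class of $[-1,1]$-valued functions, each with $\mathbb E_xf^2\le\mathbb E_xf+v$. Then*
$$\mathbb E\max_{f\in\mathcal F}\big(\mathbb E_xf-2\widehat{\mathbb E}f\big)\le v+\frac{4\log|\mathcal F|}{N}.$$

Define $V_\Theta(x)=\|\nabla c_{q(x)}(\pi_\Theta(x))\|\in[0,G]$. By (1) and (2),
$$\mathcal E(\widehat\Theta)\le GD\alpha+D\,\mathbb E_xV_{\widehat\Theta}. \tag{4}$$

**Step 1: the gradient is small on the sample.** Compare $\widehat\Theta$ with the minimizer in the definition of $\alpha$. By (1), $\mathbb E\widehat{\mathcal L}(\widehat\Theta)\le GD\alpha+\eta$. Then (2) and Jensen's inequality give
$$\mathbb E\,\widehat{\mathbb E}V_{\widehat\Theta}\le\sqrt{2L(GD\alpha+\eta)}. \tag{5}$$

**Step 2: the gradient generalizes.** Let $\mathcal N\subset\mathcal H_B$ be a $\rho$-net in Frobenius norm with $|\mathcal N|\le(1+2B/\rho)^{Kd_{\rm s}}$. If $\Theta$ is within $\rho$ of $\Theta_0\in\mathcal N$, then (3) and Fact 1 give
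$$|V_\Theta-V_{\Theta_0}|\le E_{\Theta_0}:=\left(\frac{2LGD\rho\,\|\phi_{\rm s}\|}{\min_k[P_{\Theta_0}]_k}\right)^{1/2}.$$
Write $\theta_k$ for the columns of $\Theta_0$. Assumption 2 yields $\mathbb E_x\|\phi_{\rm s}\|\le\varsigma\sqrt{d_{\rm s}}$ and
$$\mathbb E_x\frac1{\min_k[P_{\Theta_0}]_k}\le\sum_{k,l}\mathbb E_xe^{(\theta_l-\theta_k)^\top\phi_{\rm s}}\le K^2e^{\varsigma^2B^2}.$$
Choose $1/\rho=2(LD/G)N^2K^2\varsigma\sqrt{d_{\rm s}}\,e^{\varsigma^2B^2}$. Then $\mathbb E_xE_{\Theta_0}\le G/N$ by Cauchy–Schwarz, and $\log|\mathcal N|\lesssim Kd_{\rm s}\Lambda$.

The function $f_{\Theta_0}=(V_{\Theta_0}-E_{\Theta_0})_+$ satisfies $f_{\Theta_0}\le V_\Theta\le f_{\Theta_0}+2E_{\Theta_0}$. Lemma 2, applied to the functions $f_{\Theta_0}/G$ with $v=0$, therefore gives
$$\mathbb E\,\mathbb E_xV_{\widehat\Theta}\le2\,\mathbb E\,\widehat{\mathbb E}V_{\widehat\Theta}+\frac{G(4\log|\mathcal N|+2)}N.$$
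Combining this with (4) and (5) completes the proof. ∎

## 4. A Matching Lower Bound

### 4.1 W2S decision-risk lower bound

Take the Gaussian design with $K=4$, $d_{\rm s}\ge5$ and $B\ge1$. Let the true log-odds be
$$\ell^*(x)=(0,\ \delta u_1,\ 0),\qquad 0<\delta\le1. \tag{6}$$
Call the teacher *$\lambda$-discrepant* if the third column of $\Delta_\perp$ has norm at least $\lambda\epsilon>0$. Thus a fixed share of its error is independent of the student's features.

**Theorem 2.** *There are costs $c^{L,\mu}$ on $\mathbb R^3$, for $L\in[1,\infty]$ and all sufficiently small $\mu\ge0$, with the following properties. They satisfy Assumption 1 with universal $G$ and $D$, are $\mu$-strongly convex, and are $L$-smooth if $L<\infty$. For each $\lambda\in(0,1]$ there is $\omega\in(0,1)$, depending only on $\lambda$, such that the following holds. Suppose the teacher is $\lambda$-discrepant and*
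$$\epsilon\le\omega,\qquad\delta\le\omega\min\{1,\sqrt{L\epsilon}\},\qquad N\ge d_{\rm s}/\omega .$$
*Suppose also that either $\mu=0$ or*
$$\frac N{d_{\rm s}}+\log\frac{d_{\rm s}}{\epsilon\delta}\le\omega\log\frac1\mu. \tag{7}$$
*Then, with probability at least $0.7$, every $\omega\epsilon$-minimizer has $\mathcal E(\widehat\Theta)\gtrsim\delta$.*

For $\mu=0$, the cost does not depend on $N$, $\epsilon$ or $\delta$, and there is no upper limit on $N$. Taking the largest allowed $\delta$ shows that Theorem 1 has the right dependence on both $L$ and the teacher's error.

### 4.2 The cost functions

Let $z_1,z_2,z_3$ be the standard basis of $\mathbb R^3$, and let $z_4=(-1,-1,-1)$. Identify a distribution $p$ with its mean $m$ in the tetrahedron $\mathcal M=\operatorname{conv}\{z_k\}$. In the interior, $m$ and $\ell$ are smooth functions of each other, and
$$m_k=p_k-p_4=(p_k+p_4)\tanh(\ell_k/2).$$
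Consequently,
$$\operatorname{sgn}m_k=\operatorname{sgn}\ell_k,\qquad|m_k|\le|\ell_k|/2,\qquad|m_k|\gtrsim|\ell_k|\ \text{ if }\|\ell\|\le3. \tag{8}$$

For a small constant $\gamma>0$, put $a=\gamma\ell_1^6(1-\|\ell\|^2)_+^3$ and $\varphi=1/|\ell_1|$. Define
$$g_1=a\cos\varphi,\qquad g_2=a\sin\varphi,\qquad g_3=(a^2-\ell_2^2)_+^3\cos2\varphi .$$
We regard these as functions of $m\in\mathbb R^3$, equal to zero when $m_1=0$ or $m\notin\operatorname{int}\mathcal M$. Set
$$f_1=m_2+g_1,\qquad f_2=m_2+g_2,\qquad f_3=m_3+g_3 .$$

The signs of the $f_i$ will drive the decision. The first two respond to the signal in (6). The third is irrelevant under the truth, but the teacher's noise makes it look relevant. Note that $g_3$ vanishes outside the *gate* $\{|\ell_2|<a\}$.

Next we add enough curvature to absorb the oscillations. Let $\psi$ be a smooth $[0,1]$-valued cutoff that equals one for $\|m\|\le3$ and zero for $\|m\|\ge4$. With $\kappa=10^{-4}$, $\nu=C_0\mu\le1$ and $s\in[-1,1]^3$, put
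$$Q(m)=\psi(m)\,m_1^2(70+m_2^2+m_3^2)+A(\|m\|-2)_+^2,$$
$$H_s(m)=\frac{\|m\|^2}{2L}+\kappa Q(m)+\sum_{i=1}^3\Big(s_if_i(m)-\frac\nu2s_i^2\Big),\qquad H=\max_sH_s .$$
The maximum is attained at $s(m)$, where $s_i(m)$ is $f_i(m)/\nu$ clipped to $[-1,1]$. For $\nu=0$ we take $s_i(m)=\operatorname{sgn}f_i(m)$, with $\operatorname{sgn}0=0$.

Finally, with $H^*$ the convex conjugate of $H$, define
$$c^{L,\mu}(w,\xi)=H^*(w)-w^\top\xi,\qquad\tilde w(m)=\nabla H_s(m)\big|_{s=s(m)} .$$
This is a production problem with convex production cost $H^*$ and random prices $\xi$.

**Lemma 3.** *For suitable universal $\gamma$, $A$ and $C_0$, each $H_s$ is convex, $c^{L,\mu}$ has the regularity stated in Theorem 2, and $\tilde w(m)$ is an optimal decision under $m$. It is the only one unless $\mu=0$ and some $f_i(m)=0$.*

**Lemma 4.** *Let $m,b\in\mathcal M$ and $y=(b_2,b_2,b_3)$.*

*(a) If $f_i(m)y_i\le0$ for some $i$, then $\operatorname{reg}_b(\tilde w(m))\ge|y_i|-2\kappa b_1^2-\nu$.*

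*(b) If $s_i(m)y_i=|y_i|$ for all $i$, then for a universal $C_1$,*
$$\operatorname{reg}_b(\tilde w(m))\le\frac{\|b\|^2}{2L}+73\kappa b_1^2+2\nu+C_1\|m\|.$$

**Lemma 5.** *There is a universal $\tau_0>0$ such that the following holds. Let $v_1,\dots,v_N$ be i.i.d. standard Gaussian in $\mathbb R^k$, with $k\ge2$. Let $I_1,\dots,I_N$ be fixed arcs of length $\pi/8$ in $\mathbb R/2\pi\mathbb Z$. If $0<\tau\le\tau_0N^{-2}e^{-12N/k}$, then with probability at least $0.9$ some $\theta$ of norm $\tau$ satisfies*
$$\tau^2\le|\theta^\top v_j|\le\sqrt\tau\quad\text{and}\quad1/|\theta^\top v_j|\in I_j\qquad\text{for all }j.$$

The proofs are in Appendix B.

### 4.3 Proof of Theorem 2

Let $b(x)\in\mathcal M$ be the teacher's mean outcome, which we call the target. Let $\ell_\Theta(x)$ be the student's log-odds, and let $\Gamma_\Theta$ be the set of contexts at which $\ell_\Theta(x)$ lies in the gate.

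**Step 1: the student can memorize the targets.** The teacher's log-odds are three linear functions of $x$. So there is a subspace $U\subset\mathbb R^{d_{\rm s}}$ of dimension $d_{\rm s}-3\ge2d_{\rm s}/5$ such that the projection of $\phi_{\rm s}$ on $U$ is independent of the target.

Consider students with log-odds $(\theta^\top\phi_{\rm s},0,0)$, where $\theta\in U$. For these students,
$$(f_1,f_2,f_3)=(a\cos\varphi,\ a\sin\varphi,\ a^6\cos2\varphi).$$
The signs depend on $\varphi$ modulo $2\pi$ as follows.

| Arc | $(0,\frac\pi4)$ | $(\frac\pi4,\frac\pi2)$ | $(\pi,\frac{5\pi}4)$ | $(\frac{5\pi}4,\frac{3\pi}2)$ |
|---|---|---|---|---|
| Signs | $(+,+,+)$ | $(+,+,-)$ | $(-,-,+)$ | $(-,-,-)$ |

These are all the sign patterns of $(b_2,b_2,b_3)$, counting zero as positive. Condition on the targets, and let $I_j$ be the middle half of the arc that matches $b(x_j)$.

Apply Lemma 5 with $\tau\le\tau_0N^{-2}e^{-30N/d_{\rm s}}$. The resulting student has norm $\tau$. At every sample point it has $\|m\|\le\sqrt\tau$ and $a\gtrsim\tau^{12}$, hence $|f_i|\gtrsim\tau^{72}$. Suppose $\nu\le\tau^{73}$, and decrease $\tau_0$ if necessary. Then $s_i=\operatorname{sgn}f_i$, so Lemma 4(b) applies. With probability at least $0.9$,
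$$\inf_{\mathcal H_B}\widehat{\mathcal L}\le\widehat{\mathbb E}\Big[\frac{\|b\|^2}{2L}+73\kappa b_1^2\Big]+(C_1+2)\sqrt\tau. \tag{9}$$

Take $\tau=\min\{\tau_0N^{-2}e^{-30N/d_{\rm s}},\epsilon^4\}$, so that $\log(1/\tau)\lesssim N/d_{\rm s}+\log(d_{\rm s}/\epsilon)$. For small $\omega$, condition (7) gives $\nu\le\min\{\tau^{73},\delta^2\}$. This also holds when $\mu=0$. By (8),
$$\mathbb E_x\big[\|b\|^2/L+b_1^2\big]\le\delta^2/L+\epsilon^2\le2\omega\epsilon .$$
Markov's inequality and (9) now give, with probability at least $0.8$,
$$\widehat{\mathbb E}\,b_1^2\le20\,\omega\epsilon\qquad\text{and}\qquad\inf_{\mathcal H_B}\widehat{\mathcal L}\lesssim\omega\epsilon. \tag{10}$$

**Step 2: every near-minimizer uses the gate.** The teacher's third log-odds is $e_3=\beta^\top u+\sigma\zeta$. Here $\|\beta\|\le\epsilon$, $\sigma\ge\lambda\epsilon$, and $\zeta$ is standard normal and independent of $\phi_{\rm s}$. Put $p_\lambda=\Pr(\zeta\ge3/\lambda)$ and
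$$S_\Theta=\{x\notin\Gamma_\Theta:\ \ell_{\Theta,3}\,e_3\le0,\ |e_3|\ge\epsilon,\ |u_1|\le2,\ \|e\|\le1\}.$$

With probability at least $0.9$, both $|u_1|\le2$ and $|\beta^\top u|\le2\epsilon$. Given any such $\phi_{\rm s}$, each of the events $e_3\ge\epsilon$ and $e_3\le-\epsilon$ has probability at least $p_\lambda$. Also $\Pr(\|e\|>1)\le\epsilon^2$. So for small $\omega$,
$$\Pr(\Gamma_\Theta)\le\tfrac12\quad\Longrightarrow\quad\Pr(S_\Theta)\ge0.4\,p_\lambda-\epsilon^2\ge0.3\,p_\lambda .$$

Membership in $S_\Theta$ is decided by a bounded number of polynomial inequalities of bounded degree, with $4d_{\rm s}$ parameters. No oscillating function is involved. By Fact 2 and $N\ge d_{\rm s}/\omega$, with probability at least $0.9$ the sample frequency of every $S_\Theta$ is within $0.1\,p_\lambda$ of its probability.

On $S_\Theta$ we have $f_3=m_3$, and the teacher's log-odds have norm at most $3$. Thus (8) gives $f_3b_3\le0$ and $|b_3|\gtrsim\epsilon$. Regret is nonnegative at the remaining sample points. By Lemma 4(a), every $\Theta$ with $\Pr(\Gamma_\Theta)\le\frac12$ therefore satisfies
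$$\widehat{\mathcal L}(\Theta)+2\kappa\,\widehat{\mathbb E}\,b_1^2+\nu\gtrsim p_\lambda\epsilon .$$
For an $\omega\epsilon$-minimizer, (10) and $\nu\le\tau\le\omega\epsilon$ make the left side $\lesssim\omega\epsilon$. Choose $\omega$ small compared with $p_\lambda$. Then, with probability at least $0.7$, every $\omega\epsilon$-minimizer has $\Pr(\Gamma_\Theta)>\frac12$.

**Step 3: inside the gate the student loses the signal.** The map $x\mapsto-x$ preserves the law of $x$ and negates $\ell_\Theta$. The functions $a$, $g_1$ and $g_2$ are even in $\ell$, so $\Gamma_\Theta$ is symmetric.

Fix $x\in\Gamma_\Theta$. For some $i\in\{1,2\}$ we have $|g_i|\ge a/\sqrt2$. At both $x$ and $-x$, (8) gives $|m_2|\le|\ell_2|/2<a/2$. Hence $f_i$ has the same sign at $x$ and at $-x$.

The true mean is $(0,b_2^*,0)$, where $b_2^*=(e^{\delta u_1}-1)/(e^{\delta u_1}+3)$. This has the sign of $u_1$, and $|b_2^*|\gtrsim\delta$ when $|u_1|\ge\frac14$. In that case Lemma 4(a) and $\nu\le\delta^2\le\omega\delta$ show that the true regret is $\gtrsim\delta$ at one of $x$ and $-x$. Since $\Pr(|u_1|<\frac14)\le0.2$,
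$$\Pr(\Gamma_\Theta)>\tfrac12\quad\Longrightarrow\quad\mathcal E(\Theta)\gtrsim\delta. \tag{11}$$
Together with Step 2, this proves the theorem. ∎

**Remark 1 (an optimal teacher can train a bad student).** Take $c^{\infty,0}$ and the teacher with log-odds $(0,\delta u_1,\epsilon\zeta)$. Its decision is $(0,2\operatorname{sgn}u_1,\operatorname{sgn}\zeta)$, which has zero true regret by (12) in Appendix B. Yet for a small fixed $\delta$, its student has excess risk $\gtrsim1$ for every small $\epsilon>0$. Weight decay toward the origin does not help, because for $\mu=0$ the norm $\tau$ in Step 1 can be arbitrarily small.

## 5. Benchmark Bounds and W2S Performance

### 5.1 Maximum likelihood teachers

**Corollary 1.** *In the setting of Section 4.1, fix the dimensions with $r\le d_{\rm w}/2$. Let the teacher be the maximum likelihood estimator over centered parameters of Frobenius norm at most $2$. Let $\widehat\Theta$ be any $n^{-1}$-minimizer, and take expectations over both samples. There is a universal $C$ such that the following hold for all large $n$ and all $N\ge Cd_{\rm s}$.*

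*(i) For the cost $c^{L,0}$ with $L<\infty$ fixed,*
$$\sup_{0<\delta\le1}\mathbb E\,\mathcal E(\widehat\Theta)\gtrsim\sqrt L\,(d_{\rm w}/n)^{1/4}.$$
*If $N\ge n^{1/3}$, this supremum is $O(n^{-1/4})$ for every smooth cost satisfying Assumption 1.*

*(ii) For the cost $c^{\infty,0}$ and one fixed $\delta$, we have $\mathbb E\,\mathcal E(\widehat\Theta)\gtrsim1$. The same holds for a linear cost over a compact convex subset of $\mathbb R^4$.*

*In both cases the teacher's own policy has expected excess risk $O(n^{-1/2})$.*

The proof is in Appendix C. The lower bound in (i) involves the full weak dimension $d_{\rm w}$, even when the correlation dimension is one.

### 5.2 Strong-only lower bound

Under strong convexity, Ji and Xu bound the strong-only risk below by order $1/n$. Without it, that risk need not vanish.

**Proposition 1.** *In the setting of Section 4.1, take $c^{100,0}$ and $\delta=1$. There is a universal $C$ such that for all $n\ge Cd_{\rm s}$, with probability at least $0.8$, every $0.005$-minimizer of the strong-only objective has excess risk $\gtrsim1$.*

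*Proof.* Use the labels as targets, so $b=\xi$. They depend on the contexts only through $u_1$, so (9) applies. Since $3/200+73\kappa=0.0223$, a small $\tau$ makes the infimum less than $0.023$ with probability at least $0.9$.

Given $x$ with $|u_1|\le2$, the third coordinate $\xi_3$ takes each value $\pm1$ with probability at least $1/11$. So if $\Pr(\Gamma_\Theta)\le\frac12$, the event $\{x\notin\Gamma_\Theta,\ \xi_3\ne0,\ \ell_{\Theta,3}\,\xi_3\le0\}$ has probability at least $0.45/11>0.04$. By Fact 2, with probability at least $0.9$ all these events have sample frequency at least $0.03$. Lemma 4(a) then makes the objective at each such $\Theta$ exceed $0.029$. Every $0.005$-minimizer therefore has $\Pr(\Gamma_\Theta)>\frac12$. When $\nu=0$, the proof of (11) works for all $\delta\le1$. ∎

On this instance, the outperforming ratio of Ji and Xu (strong-only risk divided by W2S risk) is $\Omega(n^{1/4})$ once $N\ge n^{1/3}$. Accurate soft labels make the sample regret small, which is what (5) needs. Observed outcomes do not.

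**Remark 2 (a published uniform bound).** El Balghiti et al. (2023, Corollary 3 in the arXiv version) state that, over any compact convex feasible set, the generalization gap of linear predictors under decision regret is uniformly $O(\sqrt{\log n/n})$. This is false in that generality.

Let the feasible set be the closed convex hull of $\{(t,t^2,\cos(1/t)):0<t\le1\}$. Let $x=(1,v)$ with $v$ uniform on $[\frac12,1]$, and let the true cost vector be $(0,0,1)$. For $0<\tau\le1$, the linear prediction $(-2\tau v,1,0)$ has a unique optimal decision, at $t=\tau v$. Its regret is $1+\cos(1/(\tau v))$.

The numbers $1/v_1,\dots,1/v_n$ are almost surely rationally independent. By Kronecker's theorem, the empirical risk tends to $0$ along some sequence $\tau\to0$. By the Riemann–Lebesgue lemma, the true risk tends to $1$. This example does not affect their polyhedral or margin bounds.

### 5.3 When do unlabeled contexts dilute teacher errors?

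**Theorem 3.** *Consider the Gaussian design with any $K$ and with the truth in $\mathcal H_B$. Suppose Assumption 1 holds and the costs are $\mu$-strongly convex, but not necessarily smooth. Then every exact minimizer satisfies*
$$\mathbb E\,\mathcal E(\widehat\Theta)\lesssim GD\left[\epsilon_\parallel+\epsilon_\perp^2+\frac{Kd_{\rm s}}N\log\Big(2+\frac{NBG\sqrt{d_{\rm s}}}{\mu D}\Big)\right].$$

The proof is in Appendix C. The non-overlapping error is now squared, whereas Theorem 2 takes its square root.

The logarithm in $1/\mu$ is necessary. Take the teacher of Remark 1, with $L=1/\epsilon$, $\delta=\omega$ and $\mu$ small. By Theorem 2, the risk stays of constant order until $N$ reaches a constant multiple of $d_{\rm s}\log(1/\mu)$. By Theorem 3, it falls to $O(\epsilon^2)+o(1)$ once $N$ is of larger order.

Theorem 3 also repairs W2S for any cost satisfying Assumption 1. Following Qi, Grigas and Shen (2025), add $\frac\mu2\|w\|^2$ to the cost in both training and deployment, with $\mu=G/(DN)$. The plug-in decisions cannot increase in norm, so they stay in $\mathcal W$. The Lipschitz constant at most doubles, and regrets change by at most $GD/N$. The bound of Theorem 3 therefore holds for the original risk. For the teacher of Corollary 1, its first two terms are of order $\sqrt{r/n}+d_{\rm w}/n$ in probability.

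## 6. Concluding Remarks

Strong convexity determines whether decision-aware W2S training can be relied on to reduce teacher error. Without it, smoothness limits the damage to a square root, and this limit is attained. Without smoothness, or with constraints, consistency can fail.

Our construction uses three decision variables and an oscillating cost. We have not determined the sharp rates for lower-dimensional decisions, or for tame costs such as the newsvendor cost.

## Appendix A. Omitted Proofs in Section 3

**Proof of Lemma 1.** We have
$$\operatorname{reg}_p(w)=\max_{w'\in\mathcal W}\sum_kp_k\,[c(w,z_k)-c(w',z_k)].$$
Each bracket is at most $GD$ in absolute value, which gives (1). In (2), the lower bound follows by taking a gradient step of size $1/L$, and the upper bound follows from convexity.

For (3), put $w=\tilde w(p)$ and $w'=\tilde w(p')$. Convexity and smoothness give
$$\frac1{2L}\|\nabla c(w',z_k)-\nabla c(w,z_k)\|^2\le c(w',z_k)-c(w,z_k)-\nabla c(w,z_k)^\top(w'-w).$$
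Average with weights $p_k$. Since $\nabla c_p(w)=0$, the right side averages to $\operatorname{reg}_p(w')$, which is at most $GD\|p-p'\|_1$ by (1). This proves (3) when $q$ is a point mass. The triangle inequality gives the general case. ∎

**Proof of Lemma 2.** For $|t|\le1$ we have $e^{-t}\le1-t+t^2$. Hence $\mathbb E_xe^{-f/2}\le\exp((v-\mathbb E_xf)/4)$. By independence,
$$\mathbb E\exp\Big(\tfrac N4\big(\mathbb E_xf-2\widehat{\mathbb E}f-v\big)\Big)\le1 .$$
Sum over $\mathcal F$ and apply Jensen's inequality. ∎

## Appendix B. Omitted Proofs in Section 4

**Proof of Lemma 3.** *The oscillations are small.* The $g_i$ vanish for $\|\ell\|\ge1$. On $\|\ell\|\le1$, for $\gamma\le1$, the derivatives of order $j\le2$ in $\ell$ obey these bounds:

- those of $a$ are $O(\gamma|\ell_1|^{6-j})$;
- those of the trigonometric factors are $O(|\ell_1|^{-2j})$;
- those of $(a^2-\ell_2^2)_+^3$ are $O(a^2)$.

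So each $g_i$ is $C^2$, with all derivatives up to order two $O(\gamma\ell_1^2)$. The change of variables to $m$ has bounded derivatives on this compact set. By (8), we can fix $\gamma$ so that
$$\sum_i|g_i(m)|\le\kappa m_1^2\qquad\text{and}\qquad\sum_i\|\nabla^2g_i(m)\|\le\kappa m_1^2 .$$

*Convexity.* Write $m=(m_1,m')$. For $\|m\|\le3$, the second derivative of $m_1^2(70+\|m'\|^2)$ in the direction $v=(v_1,v')$ is
$$2(70+\|m'\|^2)v_1^2+8m_1v_1\,m'^\top v'+2m_1^2\|v'\|^2\ \ge\ (140-14\|m'\|^2)v_1^2+m_1^2\|v'\|^2\ \ge\ m_1^2\|v\|^2 .$$
The function $(\|m\|-2)_+^2$ is convex, has a Lipschitz gradient, and has Hessian $\succeq\frac23I$ for $\|m\|\ge3$. So for large $A$, the function $Q$ is convex with a Lipschitz gradient. On $\mathcal M$ it satisfies $\nabla^2Q\succeq m_1^2I$ and $Q\le72m_1^2$. Since the $g_i$ are supported inside $\mathcal M$, every $H_s$ is $1/L$-strongly convex, and so is $H$.

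*Regularity of the cost.* We have $H(0)=0$ and $H\ge\kappa A(\|m\|-2)_+^2$. Hence $0\le H^*(w)\lesssim1+\|w\|^2$. Being convex, $H^*$ is Lipschitz on any fixed ball, uniformly in $L$ and $\mu$. For $0<\nu\le1$, the gradient of $H$ is $C_0/\nu$-Lipschitz for a universal $C_0$. Conjugation exchanges strong convexity and smoothness, so $H^*$ is $L$-smooth and $\mu$-strongly convex.

*Optimal decisions.* The minimizers of $H^*(w)-w^\top m$ are the subgradients of $H$ at $m$. The convex function $H_{s(m)}$ lies below $H$ and touches it at $m$, so $\tilde w(m)$ is such a subgradient. It is universally bounded on $\mathcal M$. It is unique wherever $H$ is differentiable, which is the case if $\nu>0$ or no $f_i(m)$ vanishes. ∎

**Proof of Lemma 4.** Put $s=s(m)$ and $w=\tilde w(m)$. Then $H^*(w)=w^\top m-H_s(m)$, and the minimal expected cost under $b$ is $-H(b)$. Therefore
$$\operatorname{reg}_b(w)=H(b)-\big[H_s(m)+\nabla H_s(m)^\top(b-m)\big]. \tag{12}$$

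(a) By convexity, the bracket is at most $H_s(b)$. Let $s'$ be $s$ with its $i$th entry replaced by $\operatorname{sgn}y_i$. Since $s_iy_i\le0$,
$$\operatorname{reg}_b(w)\ge H_{s'}(b)-H_s(b)\ge(s_i'-s_i)(y_i+g_i(b))-\nu\ge|y_i|-2\kappa b_1^2-\nu .$$

(b) For fixed $s$ and $b$, the bracket is Lipschitz in $m\in\mathcal M$ with a universal constant $C_1$. At $m=0$ it is at least $\sum_i|y_i|-2\nu$. Finally, $H(b)\le\|b\|^2/(2L)+73\kappa b_1^2+\sum_i|y_i|$. ∎

**Proof of Lemma 5.** We first show that, for $T\sim\mathcal N(t_0,\sigma^2)$ and any arc $I$ of length $\pi/8$,
$$\Big|\Pr(1/|T|\in I)-\frac1{16}\Big|\le\frac{2(t_0^2+\sigma^2)}\sigma. \tag{13}$$
The periodic function $h=\mathbf 1_I-\frac1{16}$ has mean zero, and its integral over any interval is at most $1$ in absolute value. Let $\Psi(t)=\int_0^th(1/|y|)\,dy$. By the second mean value theorem,
$$|\Psi(t)|=\Big|\int_{1/|t|}^\infty h(y)\,y^{-2}\,dy\Big|\le t^2 .$$
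Gaussian integration by parts gives $\mathbb Eh(1/|T|)=\sigma^{-2}\,\mathbb E[\Psi(T)(T-t_0)]$. This is at most $\sqrt{2/\pi}\,(t_0^2+2\sigma^2)/\sigma$ in absolute value, proving (13).

We now use the second moment method. Take a $2\sqrt\tau$-separated subset of the unit ball of $\mathbb R^{k-1}$ with $M\ge(2\sqrt\tau)^{-(k-1)}$ points. To each point $y$ attach the candidate $\theta=\tau(1,y)/\|(1,y)\|$. By Lagrange's identity, the angle $\vartheta$ between two candidates satisfies $\sin\vartheta\ge\|y-y'\|/2\ge\sqrt\tau$.

Fix $j$ and a candidate $\theta$, and put $T=\theta^\top v_j\sim\mathcal N(0,\tau^2)$. Each of the two bounds on $|T|$ fails with probability at most $\tau$. By (13), $\theta$ meets the $j$th requirement with probability at least $\frac1{16}-4\tau$.

For a second candidate $\theta'$, the law of $\theta'^\top v_j$ given $T$ is $\mathcal N(T\cos\vartheta,\tau^2\sin^2\vartheta)$. By (13), its phase lies in $I_j$ with conditional probability at most $\frac1{16}+2(T^2+\tau^2)\tau^{-3/2}$. So both candidates meet the requirement with probability at most $\frac1{256}+5\sqrt\tau$.

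Let $Z$ count the candidates that meet all $N$ requirements. By independence across $j$,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac{17^N}M+\big(1+O(\sqrt\tau)\big)^N .$$
The bound on $\tau$ gives $M\ge e^{3N}/(2\sqrt{\tau_0})$ and $N\sqrt\tau\le\sqrt{\tau_0}$. For small $\tau_0$ the ratio is at most $10/9$. Hence $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge0.9$. ∎

## Appendix C. Omitted Proofs in Section 5

**Proof of Corollary 1.** *Lower bounds.* Let $\delta_n\in(0,1]$ be any convergent sequence. The negative log-likelihood of one observation is convex, with gradient $O(\|\phi_{\rm w}\|)$ and third derivatives $O(\|\phi_{\rm w}\|^3)$. Taylor expansion, the Lindeberg theorem and Fact 3 show that $\sqrt n(\Delta_\parallel,\Delta_\perp)$ converges to a centered Gaussian. Its covariance is the inverse Fisher information at the limit of $\delta_n$. The norm constraint is inactive with probability tending to one.

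The truth depends only on $u_1$, so this information matrix is block diagonal across features. Its blocks are $\mathbb E_x[\phi_{{\rm w},i}^2(\operatorname{diag}(p)-pp^\top)]$, where $p$ lists the first three true probabilities. Their eigenvalues lie between universal positive constants.

Since $d_{\rm w}-r\ge d_{\rm w}/2$, for large $n$ the following holds with probability at least $\frac12$: both $\epsilon$ and the norm of the third column of $\Delta_\perp$ are $\asymp\sqrt{d_{\rm w}/n}$. The teacher is then $\lambda$-discrepant for a universal $\lambda$. Apply Theorem 2 with $\delta_n$ a small universal multiple of $\min\{1,\sqrt L(d_{\rm w}/n)^{1/4}\}$. This sequence is constant when $L=\infty$.

For the linear cost, minimize $t-w^\top\xi$ over
$$\{(w,t):w\in\mathcal W,\ H^*(w)\le t\le\max\nolimits_{\mathcal W}H^*\}.$$
The decisions $(\tilde w,H^*(\tilde w))$ are optimal and have the same regrets as before.

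*Upper bounds.* We follow the proof of Ji and Xu's Theorem 3. Dropping the observations with $\|\phi_{\rm w}\|>1$ can only decrease the Hessian of the average negative log-likelihood. The remaining features are bounded and have a positive definite second moment. By Hoeffding's inequality, the objective is therefore strongly convex on the constraint set, with a modulus independent of $n$, outside an event of exponentially small probability.

When it is strongly convex, $\epsilon$ is at most a constant times the norm of the average score, whose second moment is $O(1/n)$. Otherwise $\epsilon$ is bounded. Thus $\mathbb E\epsilon^2=O(1/n)$ uniformly in $\delta$. Theorem 1 gives the student's bound, and (1) gives the teacher's. ∎

**Proof of Theorem 3.** Let $\bar q=\mathbb E[q\mid\phi_{\rm s}]$. The error $\Delta_\perp^\top u_{\rm w}$ is centered and independent of $\phi_{\rm s}$. Taylor's theorem and Fact 1 therefore give
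$$\mathbb E_x\|\bar q-P^*\|_1\le\bar\alpha:=\epsilon_\parallel+\epsilon_\perp^2 .$$
Comparing with an independent copy of $u_{\rm w}$ gives $\mathbb E_x\|q-\bar q\|_1^2\le2\epsilon_\perp^2$.

Define $X_\Theta=[c_q(\pi_\Theta)-c_q(\tilde w(\bar q))]/(GD)\in[-1,1]$. Both decisions are functions of $\phi_{\rm s}$. So $\mathbb E[X_\Theta\mid\phi_{\rm s}]=\operatorname{reg}_{\bar q}(\pi_\Theta)/(GD)\in[0,1]$, and $X_\Theta$ differs from this conditional mean by at most $\|q-\bar q\|_1$. It follows that
$$\mathbb E_xX_\Theta^2\le\mathbb E_xX_\Theta+2\epsilon_\perp^2 .$$

For $w=\tilde w(p)$ and $w'=\tilde w(p')$, strong convexity gives, as in Ji and Xu's Lemma 2,
$$\mu\|w-w'\|^2\le\operatorname{reg}_p(w')+\operatorname{reg}_{p'}(w)\le G\|p-p'\|_1\|w-w'\|.$$
Hence $|X_\Theta-X_{\Theta'}|\le G\|\phi_{\rm s}\|\,\|\Theta-\Theta'\|_F/(\mu D)$.

Let $\mathcal N$ be a minimal net of $\mathcal H_B$ with radius $\rho=\mu D/(GN\sqrt{d_{\rm s}})$. Rounding to $\mathcal N$ changes $X_\Theta$ by at most $\|\phi_{\rm s}\|/(N\sqrt{d_{\rm s}})$, which has mean at most $1/N$. Lemma 2 gives
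$$\mathbb E\,\mathbb E_xX_{\widehat\Theta}\le2\,\mathbb E\,\widehat{\mathbb E}X_{\widehat\Theta}+2\epsilon_\perp^2+\frac{4Kd_{\rm s}\log(1+2B/\rho)+3}N .$$
The student minimizes $\widehat{\mathbb E}X_\Theta$. Comparing it with the true parameter and using (1), we get $\mathbb E\,\widehat{\mathbb E}X_{\widehat\Theta}\le\bar\alpha$. Finally, (1) gives $\mathcal E(\widehat\Theta)\le GD(\mathbb E_xX_{\widehat\Theta}+\bar\alpha)$. ∎

## Appendix D. Standard Facts

**Fact 1.** The first and second derivatives of softmax in a direction $h$ have $\ell_1$-norms at most $\|h\|$ and $2\|h\|^2$. Indeed, their entries are $p_k(h_k-\bar h)$ and $p_k((h_k-\bar h)^2-\operatorname{Var}_ph)$, where $\bar h=\sum_kp_kh_k$.

**Fact 2** (Goldberg and Jerrum 1995, Theorem 2.2; Vershynin 2018, Theorem 8.3.23). Consider a class of sets with $k$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree at most $t$. Its VC dimension is at most $2k\log_2(8ets)$. For a class of VC dimension $V$, the expected largest deviation between sample frequency and probability is $\lesssim\sqrt{V/N}$.

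**Fact 3** (Hjort and Pollard 1993, Basic Corollary). Suppose convex random functions satisfy $A_n(h)=\frac12h^\top Vh+U_n^\top h+o_P(1)$ for each $h$, where $V\succ0$ and $U_n=O_P(1)$. Then their minimizers equal $-V^{-1}U_n+o_P(1)$.
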